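# One Distance for All Kernels: Distance Exploration Matches Optimal Gaussian Process Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian optimization usually explores by maximizing the Gaussian process (GP) posterior variance, which is costly and requires the kernel. Nguyen et al. proposed to take the point farthest from the data instead. We determine how much this loses. With the Euclidean distance, it can square the number of evaluations. With Dubiner's distance, it loses only constant factors. On any convex body, one deterministic sequence of $Cm$ points has maximum posterior variance at most $C$ times that of the best $m$-point design. This holds simultaneously for every kernel with a radially nonincreasing spectral density, every length scale, every noise level including zero, and every $m$. The constant depends only on the domain. The same sequence collects a constant fraction of the maximum information gain. On a box, an arcsine-mapped Sobol' sequence extends the variance guarantee to the standard kernels with an arbitrary length scale in each coordinate.

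## 1 Introduction

When evaluations run in parallel, a Bayesian optimizer must choose many points before seeing their values. Standard methods spread a batch by repeatedly updating the GP posterior variance [2, 4, 11]. These updates are expensive, and they rely on hyperparameters that are rarely known.

Nguyen et al. [14] replace them by *distance exploration* (DE), in which each exploratory point is the one farthest from the existing data. They show that this maximizes the variance conditioned on the single nearest observation. That leaves open the question behind their method: can a rule that never sees the kernel reduce the *true* posterior variance as well as a rule that does?

**Related work.** Distance-based designs are optimal in the limit of vanishing correlation [10]. They also attain the optimal noise-free rate for a fixed Sobolev kernel [21]. Kim, Hong and Lee [12] recently analysed noisy Euclidean DE interleaved with acquisition steps. They obtain variance $O(n^{-2\nu/(2\nu+d)})$ for Matérn kernels and $O(n^{-1+\varepsilon})$ for the squared exponential (SE) kernel, with kernel-dependent constants. Janz, Akhavan and Tsybakov [8] determine the maximum information gain in three spectral regimes. Neumayer and Ullrich [13] study oversampled designs for uniform recovery, but these designs depend on the kernel.

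The closest universal result is that of Avron et al. [1]. It covers all spectral measures, but concerns random sampling and mean-square error on an interval, and it loses logarithmic factors.

Oversampling near the boundary is an established idea [5, 17], related to the instability of equispaced approximation [16]. Our distance is due to Dubiner [6], and we use two results of Dai and Prymak [3] about it.

**Contribution.** We compare DE directly with the best design for each kernel, noise level and budget. The comparison has no logarithmic factor and no kernel-dependent constant (Theorem 2). We prove companion results for unknown coordinatewise length scales (Theorem 3) and for the information gain (Theorem 6). Finally, we show that the Euclidean rule fails the variance comparison already for the SE kernel, and that the boundary density of our rule is necessary (Theorem 7).

## 2 Distance Exploration for All Kernels

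Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. We consider the class $\mathcal K$ of kernels

$$K(x,y)=\mathbb E\,e^{i\omega\cdot(x-y)},\qquad \omega=R\xi, \tag{1}$$

where $R>0$ is any random variable and $\xi$ is independent and uniform on the unit ball. These are exactly the unit-variance stationary kernels with a radially nonincreasing spectral density. They include all scale mixtures of Gaussians, and hence the SE, Matérn, rational quadratic and $\gamma$-exponential kernels with any hyperparameters.

A design $Z=(z_i)$ is a finite list of points of $\mathcal X$. For noise variance $\lambda\ge0$, its posterior variance is

$$\sigma_Z^2(x)=\min_w\Big\{\mathbb E\Big|e^{i\omega\cdot x}-\sum_i w_ie^{i\omega\cdot z_i}\Big|^2+\lambda|w|^2\Big\}. \tag{2}$$

Write $V(Z)$ for the maximum of $\sigma_Z^2$ over $\mathcal X$ and $\bar V(Z)$ for its average. Let $V_m^*\ge\bar V_m^*$ be their infima over all $m$-point designs. The competing designs may depend on $K$, $\lambda$ and $m$.

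### 2.1 A boundary-aware distance for exploration

We use the following normalization of Dubiner's distance:

$$\rho(x,y)=\max_\ell\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|,$$

where $\ell$ ranges over the affine functions with $\ell(\mathcal X)=[0,1]$. On $[-1,1]^d$, each such $\ell$ is a convex combination of the functions $(1\pm x_j)/2$. It follows that, up to constant factors,

$$\rho(x,y)\asymp\max_j|\arccos x_j-\arccos y_j|.$$

Algorithm 1 is the algorithm of [14] with only the distance changed.

**Algorithm 1** Batch optimization with $\rho$-distance exploration.

Input: initial design $\mathcal D$, number of rounds $T$, batch size $B\ge2$. In each round:

1. Add to $\mathcal D$ one point chosen by UCB or by any other rule.
2. Repeat $B-1$ times: add to $\mathcal D$ a maximizer of $x\mapsto\min_{z\in\mathcal D}\rho(x,z)$.
3. Evaluate the $B$ new points in parallel.

Let $h(\mathcal D)=\max_{x\in\mathcal X}\min_{z\in\mathcal D}\rho(x,z)$ be the fill distance.

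**Lemma 1.** *If $n$ points of $\mathcal D$ were chosen by the rule in step 2, then $h(\mathcal D)\le C_0n^{-1/d}$, where $C_0$ depends only on $\mathcal X$.*

### 2.2 Connection to the Optimal GP Variance

We state the results here and prove them in the supplement.

**Theorem 2.** *For every $\mathcal X$ and $C_0$ there is a constant $C$ with the following property. If $h(\mathcal D)\le C_0n^{-1/d}$, then for every $K\in\mathcal K$, every $\lambda\ge0$ and every integer $1\le m\le n/C$,*

$$V(\mathcal D)\le C\,\bar V_m^*\le C\,V_m^*.$$

Thus the *worst* variance left by DE is controlled by the *average* variance left by any competitor, including greedy variance maximization with the true kernel.

In practice each coordinate often has its own length scale. Let $K_a$ be the kernel (1) with $\omega_j=a_jR\xi_j$, where $a\in(0,\infty)^d$. Put $\Psi(r)=\mathbb P(R\ge r)$. For $\Lambda\ge2$, call $K$ *$\Lambda$-regular* if one of the following holds for all $r>0$:

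$$\text{(H)}\quad\Psi(r)\le\Lambda\Psi(2r),\qquad\qquad\text{(L)}\quad\Psi(\Lambda r)\le\Lambda\Psi(r)^2.$$

Matérn kernels satisfy (H), while SE and rational quadratic kernels satisfy (L). This is checked in Section S4.

A follow-up paper [15] uses Sobol' points as candidates for DE. After an arcsine map, these points suit all weighted distances at once. We use the property that makes the Sobol' sequence $(s_i)$ a $(t_0,d)$-sequence [19]: a dyadic box of volume $1/J$ contains exactly $2^{t_0}$ points from each successive block of $2^{t_0}J$ terms.

**Theorem 3.** *Let $\mathcal X=[-1,1]^d$, and let $\mathcal D$ contain the points $\cos(\pi s_1),\dots,\cos(\pi s_n)$, with the cosine taken coordinatewise. There is $C=C(d,t_0,\Lambda)$ such that*

$$V(\mathcal D)\le C\,\bar V_m^*$$

*for the kernel $K_a$, for every $\Lambda$-regular $K\in\mathcal K$, every $a\in(0,\infty)^d$, every $\lambda\ge0$ and every $1\le m\le n/C$.*

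For the standard kernels, the whole loss can be moved into the budget.

**Corollary 4.** *Fix an SE, Matérn or rational quadratic profile. In either theorem there are $c,C>0$, independent of the length scales, $\lambda$ and $m$, such that $V(\mathcal D)\le\bar V_m^*$ whenever $n\ge Cm$ and $\bar V_m^*\le c$.*

### 2.3 Convergence of the Batch Algorithm

**Corollary 5.** *Let $f$ be drawn from the centred GP with kernel $K\in\mathcal K$ and observed with Gaussian noise of variance $\lambda$. Run Algorithm 1, and let $\hat x$ maximize the posterior mean over a finite set $\mathcal C\subset\mathcal X$. With $C$ from Theorem 2 and $m=\lfloor T(B-1)/C\rfloor\ge1$,*

$$\mathbb E\Big[\max_{\mathcal C}f-f(\hat x)\Big]\le\sqrt{2C\,\bar V_m^*\log|\mathcal C|}.$$

The bound depends on $T$ and $B$ only through $T(B-1)$, so large batches carry no penalty.

### 2.4 Computational Cost

Only the fill distance enters Theorem 2. We may therefore replace $\rho$ by an equivalent metric, or search over a candidate pool of fill distance $O(n^{-1/d})$. On a box, it suffices to run the original Euclidean rule in the coordinates $\arccos x_j$. With $N$ candidates, each exploratory point costs $O(dN)$ operations and no kernel evaluation.

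### 2.5 Connection to Determinantal Point Processes

Determinantal methods [11] seek designs with large information gain $I(Z)=\frac12\log\det(I+K_Z/\lambda)$, where $K_Z$ is the Gram matrix. Let $\gamma_n$ be its maximum over $n$-point designs. The next result quantifies the link with DE suggested in [14].

**Theorem 6.** *Suppose $\mathcal D$ has fill distance at most $C_0n^{-1/d}$, either in $\rho$ or in the Euclidean distance. Then $I(\mathcal D)\ge c\,\gamma_n$ for every $K\in\mathcal K$ and every $\lambda>0$, where $c>0$ depends only on $\mathcal X$ and $C_0$.*

## 3 Comparisons

**Comparison with Euclidean exploration.** The two distances are equally good for the information gain. They differ for the maximum variance.

**Theorem 7.** *Let $\mathcal X=[-1,1]^d$, $K(x,y)=\exp(-|x-y|^2/\sigma_l^2)$ and $\lambda>0$. Let $S=n/\lambda$ be sufficiently large, and put $\kappa=\log S/\log\log S$. The following hold with constants depending on $d$ and $\sigma_l$.*

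*(a) If $n\ge C\kappa^d$, the first $n$ points of $\rho$-DE have $V\le C\kappa^d/S$.*

*(b) The first $n$ points of pure Euclidean DE have $V\ge c\,\kappa^{2d}/S$.*

*(c) Fix $\lambda$. If $n$-point designs $Z_n$ satisfy $V(Z_n)=O(\kappa^d/S)$, then every weak limit of their empirical measures dominates a positive multiple of $\prod_j(1-x_j^2)^{-1/2}\,dx$.*

To come within a constant factor of the variance in (a), Euclidean DE therefore needs $\Omega(n\kappa^d)$ points. At fixed noise, this is an extra factor $(\log n/\log\log n)^d$. When the noise is small enough that $\kappa^d\asymp n$, it is $\Omega(n^2)$ points.

**General stationary kernels.** Some restriction on the spectrum is needed for any deterministic sequence. Take a finite design $Z$ in the cube and any $\lambda>0$. Dirichlet's approximation theorem gives a large $\omega$ with $\sum_i\sin^2(\omega z_{i,1})\le\lambda$. For the kernel $\cos\omega(x_1-y_1)$, the function $\sin\omega x_1$ has norm one, so inequality (3) below gives $V(Z)\ge1/2$. Two points a quarter period apart give $V_2^*\le\lambda$.

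**Limitations.** Our constants grow quickly with $d$ and have not been optimized. We do not know whether a single sequence can satisfy Theorem 3 without the regularity assumption.

## Supplement: Proofs

Sections S1 and S2 show that our designs predict as well as polynomial approximation permits. Section S3 gives a lower bound for every design. Section S4 matches the two.

The class $\mathcal K$ and the distance $\rho$ are unchanged by translating and scaling the domain. We may thus assume $[-r_0,r_0]^d\subset\mathcal X\subset[-1,1]^d$. We work with $K_a$ throughout, taking $a=(1,\dots,1)$ in the isotropic case. Constants $c,C>0$ may change between lines and have only the dependence allowed in the statement being proved.

For a vector $k$ of positive integers, write $\langle k\rangle=\prod_jk_j$. Let $\mathcal P_k$ be the space of polynomials of degree less than $k_j$ in each variable $x_j$.

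Let $\|\cdot\|_K$ be the RKHS norm. By (2) and Cauchy–Schwarz,

$$\sigma_Z^2(x)\ge\frac{f(x)^2}{\|f\|_K^2+\lambda^{-1}\sum_if(z_i)^2}. \tag{3}$$

For $\lambda=0$, this holds with the sum omitted whenever $f$ vanishes on $Z$. Recall also that a real function of the form $f(x)=\mathbb E[\psi e^{i\omega\cdot x}]$ satisfies $\|f\|_K^2\le\mathbb E|\psi|^2$.

### S1 Geometry of the distance

We use two results of Dai and Prymak [3, Theorem 2.1 and Remark 2.5]. Our $\rho$ is affine invariant, and it is equivalent to their metric when $\mathcal X$ is in John position.

**(D1)** Every polynomial $p$ satisfies $|p(x)-p(y)|\le C(\deg p)\,\rho(x,y)\,\|p\|_\infty$ for $x,y\in\mathcal X$, where the norm is taken on $\mathcal X$.

**(D2)** For $0<\delta\le1$, a $\delta$-separated subset of $(\mathcal X,\rho)$ has at most $C\delta^{-d}$ points.

**Proof of Lemma 1.** This is the standard farthest-point argument [7]. When a DE point is selected, its distance to the earlier points is the current fill distance, which is at least $h(\mathcal D)$. The $n$ DE points are therefore $h(\mathcal D)$-separated. Apply (D2). ∎

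To average out noise, we also need many design points in every ball.

**Lemma 8.** *If $h(\mathcal D)\le h\le\delta\le1/2$, every closed $\rho$-ball of radius $2\delta$ contains at least $c(\delta/h)^d$ points of $\mathcal D$.*

*Proof.* Let $x$ be the centre, and let $\ell'$ denote the linear part of $\ell$. Define the convex body

$$\Sigma=\{v:\ |\ell'(v)|\le\delta(\sqrt{\ell(x)}+\delta)\text{ for all }\ell\}.$$

Since $0$ is an interior point, there is $c_0\in(0,1/2]$ with $\ell(0)\ge c_0$ for all $\ell$. Put $x'=(1-\delta^2/2)x$. For $v\in(c_0/4)\Sigma$,

$$|\ell'(v)|\le\frac{c_0}{8}\big(\ell(x)+3\delta^2\big)\le\ell(x').$$

Thus $\ell(x'+v)\ge0$ for every $\ell$, which means $x'+v\in\mathcal X$. Moreover,

$$|\ell(x'+v)-\ell(x)|\le\frac{\delta^2}{2}+\frac{c_0}{4}\delta(\sqrt{\ell(x)}+\delta)\le\delta\max\{\delta,\sqrt{\ell(x)}\}.$$

Since $|\sqrt s-\sqrt t|\le\min\{\sqrt{|s-t|},|s-t|/\sqrt t\}$, we get $\rho(x,x'+v)\le\delta$. So the ball of radius $\delta$ contains a translate of $(c_0/4)\Sigma$.

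Each $y$ in that ball is within $h$ of some $z\in\mathcal D$, and this $z$ has $\rho(x,z)\le2\delta$. Then $|\ell'(y-z)|\le h(2\sqrt{\ell(x)}+3\delta)$, so $y\in z+(3h/\delta)\Sigma$. Comparing volumes gives at least $(c_0\delta/12h)^d$ such points $z$. ∎

### S2 Upper bound on the variance

For a positive integer $q$, define

$$E_j(q)=\mathbb E\min\{1,\ e\,a_jR/q\}^{2q}.$$

By dominated convergence, $E_j(q)\to0$ as $q\to\infty$.

**Lemma 9.** *If $\langle k\rangle\le cn$, then*

$$V(\mathcal D)\le C\Big(\sum_jE_j(k_j)+\lambda\langle k\rangle/n\Big).$$

*This holds for $k$ with equal entries in the setting of Theorem 2, and for all $k$ in the setting of Theorem 3.*

*Proof.* We use the norming-set method [9]. First we find disjoint groups of design points, each of size at least $cn/\langle k\rangle$, whose averaging functionals $A_b$ satisfy

$$\|p\|_\infty\le2\max_b|A_bp|\qquad(p\in\mathcal P_k). \tag{4}$$

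For Theorem 2, put $\delta=c/k_1$ and take a maximal set of centres at pairwise distances greater than $4\delta$. Each group consists of the design points within $2\delta$ of one centre. Lemma 8 gives the group size. A maximizer of $|p|$ is within $6\delta$ of every point of some group. Since $\deg p\le dk_1$, (D1) gives (4) when $c$ is small.

For Theorem 3, we use nets as in [20]. Partition $[0,1)^d$ into $J\le(4\pi d)^d\langle k\rangle$ congruent dyadic boxes whose $j$th side is at most $1/(2\pi dk_j)$. Bernstein's trigonometric inequality gives $|\partial_{s_j}p(\cos\pi s)|\le\pi k_j\|p\|_\infty$. The oscillation on each box is therefore at most $\|p\|_\infty/2$. If $n\ge2^{t_0}J$, each box contains at least $n/(2J)$ of the points $s_1,\dots,s_n$. These groups satisfy (4).

Now fix $x$. By (4) and Hahn–Banach, $p(x)=\sum_b\beta_bA_bp$ on $\mathcal P_k$ with $\sum_b|\beta_b|\le2$. The resulting weights on $\mathcal D$ reproduce $\mathcal P_k$ at $x$ and satisfy

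$$\|w\|_1\le2,\qquad|w|^2\le C\langle k\rangle/n.$$

On $[-1,1]$, the function $e^{i\omega_jt}$ is within $\delta_j=\min\{1,e|\omega_j|/k_j\}^{k_j}$ of a polynomial of degree less than $k_j$. Indeed, use the Taylor polynomial if $e|\omega_j|\le k_j$, and zero otherwise. The product $p_\omega$ of these polynomials satisfies

$$\max_{x\in\mathcal X}|e^{i\omega\cdot x}-p_\omega(x)|\le2^{d-1}\sum_j\delta_j. \tag{5}$$

The weights reproduce $p_\omega$. Hence the first term of (2) is at most $C\sum_j\mathbb E\delta_j^2\le C\sum_jE_j(k_j)$. ∎

### S3 Lower bound for every design

For a vector $L$ of odd positive integers, define

$$\varphi(r)=\prod_j\min\Big\{1,\frac{a_jr}{3\sqrt d\,L_j}\Big\}^{3(L_j-1)},\qquad\Phi_L=\mathbb E\varphi(R)>0.$$

**Lemma 10.** *Let $U\subset\mathcal X$ have $M$ points, with $\max_jL_j|u_j-u_j'|\ge1$ for distinct $u,u'\in U$. Every $m$-point design $Z$ satisfies*

$$\frac1M\sum_{u\in U}\sigma_Z^2(u)\ge c\min\{\Phi_L,\lambda M/m\}.$$

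*If $M\ge Cm$, the left side is at least $c\,\Phi_L$. The constants depend only on $d$.*

*Proof.* Translates of a bump are a standard source of lower bounds [18]. Here we need a bump of width $1/L_j$ at every bandwidth, including bandwidths far below $L_j$.

*Step 1: one variable.* For an odd integer $L$, let

$$P_L(s)=\frac{\sin(L\arcsin s)}{Ls}=\pm\frac{T_L(s)}{Ls},$$

where $T_L$ is the Chebyshev polynomial. Then $P_L$ has degree $L-1$, $P_L(0)=1$, and $|P_L(s)|\le\min\{1,1/(L|s|)\}$ on $[-1,1]$. The absolute coefficients of $T_L$ sum to at most $3^L$, so those of $P_L$ sum to at most $3^{L-1}$. For $L=1$ this holds because $P_1=1$.

Given $b>0$, put $\theta=\min\{1,b/L\}$ and

$$Q(t)=P_L\Big(\frac{\sin(\theta t/2)}{\theta}\Big),\qquad\chi(t)=Q(t)\operatorname{sinc}(bt/2),$$

where $\operatorname{sinc}y=(\sin y)/y$. For $|t|\le2$, the argument of $P_L$ has modulus between $|t|/\pi$ and $1$. Therefore

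$$\chi(0)=1,\qquad|\chi(t)|\le\min\{1,\pi/(L|t|)\}\quad(|t|\le2). \tag{6}$$

The function $Q$ is a combination of exponentials with frequencies in $[-b/2,b/2]$. Let $W$ be the sum of the moduli of its coefficients. If $b\ge L$, then $Q$ is a normalized Dirichlet kernel and $W=1$. Otherwise $W\le(3L/b)^{L-1}$. It follows that

$$\chi(t)=\frac1{2b}\int_{-b}^b\alpha(\omega)e^{i\omega t}\,d\omega,\qquad|\alpha|\le2W.$$

*Step 2: a fixed radius.* Condition on $R=r$ and put $b_j=a_jr/\sqrt d$. Let $g_r(x)=\prod_j\chi_j(x_j)$, where $\chi_j$ is built from $L_j$ and $b_j$.

The frequency $\omega$ is uniform on an ellipsoid. This ellipsoid contains the box $\Omega=\prod_j[-b_j,b_j]$, with a volume ratio depending only on $d$. Hence $g_r(x)=\mathbb E[\alpha_r(\omega)e^{i\omega\cdot x}\mid R=r]$, where $|\alpha_r|\le C\,1_\Omega\prod_jW_j$.

We now apply the usual large sieve argument. We have $1_{[-b,b]}(\omega)\le2\operatorname{sinc}^2(\omega/2b)$ and

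$$\frac1{2b}\int\operatorname{sinc}^2(\omega/2b)\,e^{i\omega t}\,d\omega=\pi(1-b|t|)_+.$$

For $\beta\in\mathbb R^U$, the average of $|\sum_u\beta_ue^{-i\omega\cdot u}|^2$ over $\Omega$ is thus at most $C\sum|\beta_u\beta_{u'}|$. The last sum runs over pairs with $|u_j-u'_j|<1/b_j$ for all $j$.

A half-open box with sides $1/L_j$ contains at most one point of $U$, and $U\subset[-1,1]^d$. So each $u$ has at most $3^d\prod_jN_j$ partners $u'$, where $N_j=1$ if $b_j\ge L_j$ and $N_j=L_j$ otherwise. Since $L_j\le3^{L_j-1}$, we have $\prod_jW_j^2N_j\le1/\varphi(r)$. Consequently

$$\mathbb E\Big[\Big|\alpha_r(\omega)\sum_u\beta_ue^{-i\omega\cdot u}\Big|^2\ \Big|\ R=r\Big]\le\frac{C_1|\beta|^2}{\varphi(r)}. \tag{7}$$

*Step 3: mixing the radii.* Define

$$g=\mathbb E[\varphi(R)g_R]/\Phi_L,\qquad f_\beta=\sum_u\beta_u\,g(\cdot-u).$$

Then $f_\beta(x)=\mathbb E[\psi e^{i\omega\cdot x}]$ with $\psi=\Phi_L^{-1}\varphi(R)\alpha_R(\omega)\sum_u\beta_ue^{-i\omega\cdot u}$. By (7),

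$$\|f_\beta\|_K^2\le C_1|\beta|^2/\Phi_L.$$

Also $g(0)=1$, and $g$ obeys the product of the bounds (6). Summing over boxes with sides $1/L_j$ gives $\sum_ug(x-u)^2\le C_2$ for all $x\in\mathcal X$.

*Step 4: a trace argument.* Form the matrices $G=(g(v-u))_{v,u\in U}$ and $H=(g(z_i-u))_{i,u}$. They satisfy

$$\operatorname{tr}G=M,\qquad\|G\|_F^2\le C_2M,\qquad\|H\|_F^2\le C_2m.$$

At most $M/(4C_2)$ eigenvalues of $H^\top H$ exceed $\tau=4C_2^2m/M$. If $M\ge4C_2m$, the same is true with $\tau=0$, because $H$ has rank at most $m$. Let $\Pi$ be the orthogonal projection onto the eigenspaces with eigenvalue at most $\tau$. Then

$$\operatorname{tr}(G\Pi)\ge M-\|G\|_F\|I-\Pi\|_F\ge M/2,$$

and so $\|G\Pi\|_F^2\ge M/4$.

For $v\in U$, let $\beta$ be row $v$ of $G\Pi$. Then $f_\beta(v)=|\beta|^2$ and $\sum_if_\beta(z_i)^2\le\tau|\beta|^2$. By (3),

$$\sigma_Z^2(v)\ge\frac{|\beta|^2}{C_1/\Phi_L+\tau/\lambda},$$

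where $\tau/\lambda$ is read as $0$ when $\tau=0$. Summing over $v$ proves both claims, the first being trivial when $\lambda=0$. ∎

To pass to the average variance, divide $[-r_0,r_0]^d$ into congruent cells, with $\lceil r_0L_j\rceil$ cells in direction $j$. Let $U$ contain one point of each cell, all at the same uniformly random relative position. In any direction with at least two cells, the spacing is at least $1/L_j$. Also $M\ge r_0^d\langle L\rangle$. Averaging Lemma 10 over the position gives

$$\bar V_m^*\ge c_1\min\{\Phi_L,\lambda\langle L\rangle/m\},\qquad\text{and}\qquad\bar V_m^*\ge c_1\Phi_L\ \text{ if }\langle L\rangle\ge Cm. \tag{8}$$

### S4 Matching the bounds

**Lemma 11.** *Suppose that all $a_j$ are equal, or that $K$ is $\Lambda$-regular. Given $0<\varepsilon<1$, let $k_j$ be the least positive integer with $E_j(k_j)\le\varepsilon$. Then there are odd integers $L_j\ge ck_j$ with $\Phi_L\ge c_2\varepsilon$. The constants depend only on $d$, and on $\Lambda$ in the regular case.*

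*Proof.* Take $\Lambda=2$ in the first case. Put $A=9d\Lambda$ and $q_j=k_j-1$. Call $j$ *active* if $q_j\ge A$. For active $j$, let $L_j$ be the largest odd integer not exceeding $q_j/A$. For the others, let $L_j=1$. In both cases $L_j\ge ck_j$. If no index is active, then $\Phi_L=1$ and we are done.

For active $j$, put $r_j=q_j/(ea_j)$ and $F_j(r)=\min\{1,r/r_j\}^{2q_j}$. Minimality of $k_j$ gives $\mathbb EF_j(R)>\varepsilon$. Our choice of $A$ ensures

$$\frac{a_jr}{3\sqrt d\,L_j}\ge\frac{\Lambda r}{r_j},\qquad3(L_j-1)\le\frac{q_j}{d}.$$

The $j$th factor of $\varphi(r)$ is therefore at least $F_j(\Lambda r)^{1/(2d)}$, and

$$\varphi(r)\ge\min_{j\text{ active}}F_j(\Lambda r)^{1/2}. \tag{9}$$

*Equal $a_j$.* All the $F_j$ coincide, so (9) gives $\Phi_L\ge\mathbb EF_j(R)>\varepsilon$.

*Case (H).* Choose the active $j$ with the largest $r_j$. By (9), $\Phi_L\ge\Psi(r_j)$. Splitting $(0,r_j)$ dyadically gives

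$$\varepsilon<\mathbb EF_j(R)\le\Psi(r_j)\Big(1+\sum_{i\ge0}4^{-q_ji}\Lambda^{i+1}\Big)\le(1+2\Lambda)\Psi(r_j).$$

*Case (L).* Let $r_*$ be the largest $r$ with $\Psi(r)\ge\varepsilon/2$. Then $\mathbb P(R>r_*)\le\varepsilon/2$, so $F_j(r_*)\ge\varepsilon/2$ for every active $j$. By (9) and (L),

$$\Phi_L\ge\Psi(r_*/\Lambda)\sqrt{\varepsilon/2}\ge\frac{\varepsilon}{2\sqrt\Lambda}.\qquad∎$$

**Proof of Theorems 2 and 3.** Let $v=\bar V_m^*$, which is positive by (8). Put $\varepsilon=2v/(c_1c_2)$. If $\varepsilon\ge1$, then $V(\mathcal D)\le1\le Cv$.

Otherwise take $k$ and $L$ from Lemma 11. In Theorem 2, the entries of $k$ are equal. Since $c_1\Phi_L\ge2v$, the two parts of (8) force

$$\lambda\langle L\rangle/m\le v/c_1,\qquad\langle L\rangle<Cm.$$

Hence $\lambda\langle k\rangle/m\le Cv$ and $\langle k\rangle\le Cm$. When $n/m$ exceeds a suitable constant, Lemma 9 applies and gives

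$$V(\mathcal D)\le C\big(d\varepsilon+\lambda\langle k\rangle/n\big)\le Cv.\qquad∎$$

**The standard kernels.** A uniform point on the unit sphere of $\mathbb R^{d+2}$ projects to a uniform point in the unit ball of $\mathbb R^d$. For the standard profiles, $R$ is therefore the norm of a sample from the spectral law in dimension $d+2$. At unit length scale, the tails are as follows.

- For Matérn-$\nu$, $\Psi(r)\asymp(1+r)^{-2\nu}$, which gives (H).
- For SE, $ce^{-Cr^2}\le\Psi(r)\le Ce^{-cr^2}$, which gives (L).
- For the rational quadratic kernel, $ce^{-Cr}\le\Psi(r)\le Ce^{-cr}$, which gives (L).

In all three cases,

$$\eta(A):=\sup\big\{\Psi(\sqrt A\,r)/\Psi(r):\ \Psi(r)\le1/2\big\}\to0\quad\text{as }A\to\infty.$$

These properties do not depend on the length scale.

**Proof of Corollary 4.** Keep $v,\varepsilon,k$ from the preceding proof. For small $v$ we have $\varepsilon\le1/2$. Put $r_j=k_j/(ea_j)$, so that $\Psi(r_j)\le E_j(k_j)\le\varepsilon$.

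Let $A$ be a positive integer. On the event $R\le\sqrt A\,r_j$, the integrand of $E_j(Ak_j)$ is at most $1/A$ times that of $E_j(k_j)$. The complementary event has probability at most $\eta(A)\varepsilon$. Applying Lemma 9 to $Ak$ gives

$$V(\mathcal D)\le C\big(1/A+\eta(A)\big)v+CA^dvm/n,$$

provided $n\ge CA^dm$. Choose $A$ large, and then $n/m$ large. ∎

**Proof of Corollary 5.** Given the data, $f$ minus its posterior mean is a centred Gaussian process, even though the design is adaptive. By Lemma 1 and Theorem 2, its variances are at most $C\bar V_m^*$. Its expected maximum over $\mathcal C$ is therefore at most $\sqrt{2C\bar V_m^*\log|\mathcal C|}$. The conditional expectation of $f(\hat x)$ is the largest posterior mean on $\mathcal C$, and the claim follows. ∎

### S5 Proof of Theorem 6

Since $|x-y|\le C\rho(x,y)$, it suffices to treat the Euclidean fill distance. Let $Z$ be a maximal $n^{-1/d}$-separated subset of $\mathcal D$. Its fill distance is at most $Cn^{-1/d}$, its size is between $cn$ and $Cn$, and $I(Z)\le I(\mathcal D)$.

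Following [8], we use the effective dimension $N_t(Y)=\operatorname{tr}\big(K_Y(K_Y+tI)^{-1}\big)$ and the identity

$$2I(Y)=\int_\lambda^\infty N_t(Y)\,\frac{dt}{t}.$$

It is enough to show that $N_t(Y)\le CN_t(Z)$ for every $n$-point design $Y$ and every $t>0$.

Write $E=E_1$. By (5), all the feature vectors $e^{i\omega\cdot y}$ lie within squared $L^2$-distance $CE(q)$ of one space of dimension at most $q^d$. The eigenvalues of $K_Y$ after the largest $q^d$ therefore sum to at most $CnE(q)$. Hence

$$N_t(Y)\le\min\{n,\ n/t,\ q^d+CnE(q)/t\}. \tag{10}$$

For the lower bound, note that $tN_t(Z)=\sum_{z\in Z}\sigma_Z^2(z)$ at noise variance $t$. Let $L$ be odd with $1/r_0\le L\le cn^{1/d}$. The cube $[-r_0,r_0]^d$ contains $\lfloor r_0L\rfloor^d$ cubes of side $1/L$ separated by gaps of $1/L$. Each contains at least $cn/L^d$ points of $Z$. Taking one point from each cube, we form at least $cn/L^d$ disjoint sets to which Lemma 10 applies. The definitions give $\Phi_{(L,\dots,L)}\ge E(9dL)$, so

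$$N_t(Z)\ge c_3\min\{nE(9dL)/t,\ L^d\}. \tag{11}$$

We also have $N_t(Z)\ge|Z|/(|Z|+t)$. Together with (10), this settles the case $t\ge n$. For $t<n$ it gives $N_t(Z)\ge c$.

In the latter case, take the least odd $L\ge1/r_0$ with $c_3L^d>N_t(Z)$. Then $L^d\le CN_t(Z)$. If $L>cn^{1/d}$, we get $N_t(Y)\le n\le CN_t(Z)$. Otherwise (11) forces $nE(9dL)/t\le N_t(Z)/c_3$, and (10) with $q=9dL$ finishes the proof. ∎

### S6 Proof of Theorem 7

**(a)** Here $R$ is a multiple of the norm of a Gaussian vector, so $\mathbb ER^{2q}\le(Cq)^q$. Thus $E_j(q)\le(C/q)^q$, which is at most $1/S$ for $q=\lceil2\kappa\rceil$ and large $S$. Apply Lemma 9.

For the remaining parts, let $L$ be the largest odd integer below $c\kappa$, for a small $c$. Let $p=\sum_\alpha p_\alpha x^\alpha$ have total degree at most $dL$ and satisfy $1\le\|p\|_\infty\le2^d$. Its Chebyshev expansion shows that $\sum_\alpha|p_\alpha|\le C^L$. The function $f=e^{-|x|^2/\sigma_l^2}p$ then has

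$$\|f\|_K^2=\sum_\alpha p_\alpha^2\,\alpha!\,(\sigma_l^2/2)^{|\alpha|}\le C^L(dL)^{dL}\le\sqrt S.$$

By (3), every design $Z$ satisfies

$$V(Z)\ge\frac{c}{\sqrt S+\lambda^{-1}\sum_ip(z_i)^2}. \tag{12}$$

Write $D(\theta)=P_L(\sin\theta)=\sin(L\theta)/(L\sin\theta)$.

**(b)** By volume, any $n$ points have Euclidean fill distance at least $cn^{-1/d}$. The first $n$ Euclidean DE points are therefore $cn^{-1/d}$-separated.

Put $t(x)=\sum_j(1-x_j)/(2d)\in[0,1]$ and $t_i=t(z_i)$. The set $\{t\le\tau\}$ has diameter at most $4d\tau$. So, for $s=c'n^{-1/d}$ with $c'$ small, at most one $t_i$ is at most $s$. Moreover, the numbers $\tilde t_i=\max\{t_i,s\}$ satisfy

$$\#\{i:\tilde t_i\le\tau\}\le Cn\tau^d\qquad(\tau>0). \tag{13}$$

One of the two choices $t_*\in\{0,s/4\}$ gives $|\sqrt{t_i}-\sqrt{t_*}|\ge\sqrt{\tilde t_i}/4$ for all $i$.

Write $t=\sin^2\theta$ and $t_*=\sin^2\theta_*$, with angles in $[0,\pi/2]$. Take

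$$p=D(\theta-\theta_*)^{2d}+D(\theta+\theta_*)^{2d}.$$

This is an even, $\pi$-periodic trigonometric polynomial, and hence a polynomial in $t(x)$ of degree at most $dL$. It is at most $2$ everywhere and at least $1$ where $t=t_*$. Since $|\sin(\theta\pm\theta_*)|\ge|\sqrt t-\sqrt{t_*}|$, a dyadic summation using (13) gives

$$\sum_ip(z_i)^2\le C\sum_i\min\{1,(L^2\tilde t_i)^{-2d}\}\le CnL^{-2d}.$$

Now (12) yields $V\ge cL^{2d}/S$.

**(c)** Write $x_j=\cos2\theta_j$ with $\theta\in[0,\pi/2]^d$. For $\vartheta$ in the same box, take

$$p_\vartheta=\prod_j\big(D(\theta_j-\vartheta_j)^2+D(\theta_j+\vartheta_j)^2\big).$$

This polynomial is admissible in (12), and $p_\vartheta^2\le2^dp_\vartheta$. The hypothesis on $V(Z_n)$ therefore gives, for large $n$,

$$\frac1n\sum_iL^dp_\vartheta(z_i)\ge c\qquad\text{for every }\vartheta.$$

As a function of $\vartheta$, $L^dp_\vartheta(x)$ is a folded Fejér kernel. It has mass $\pi^d$ and concentrates at $\theta$, uniformly in $x$. Multiply the last inequality by a continuous function $\psi(\vartheta)\ge0$, integrate, and let $n\to\infty$ along a convergent subsequence. In the coordinates $\theta$, the limit $\mu$ satisfies $\int\psi\,d\mu\ge c\int\psi\,d\vartheta$. Lebesgue measure in these coordinates is a multiple of the product arcsine measure. ∎
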